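\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{procedure}{Procedure}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}

\title{\bf Limits of Familywise Error Rate Controlling Procedures Based on Low-Dimensional Null Distributions of Binomial Exact Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In clinical safety analysis, procedures that control the familywise error rate (FWER) gain power by using the known null distributions of discrete $p$-values. Zhu and Guo use the marginal distributions, and He and Heyse use the pairwise ones. We study how far this approach can go if the joint null distribution of every $k$ of the $m$ $p$-values may be used. The tests are one-sided binomial exact tests, each patient is independently assigned to the study group with probability $\theta\le 1/2$, and the benchmark is the minimum $p$-value procedure based on the full joint distribution. For every fixed $k$ and $\theta$, we construct examples in which the first critical constant of every valid procedure of this kind falls below the benchmark by a power of $m$. For pairs and equal allocation the factor is at least $m^{0.188}$ for large $m$. For every $k$ it reaches $m^{1-\eps}$, essentially the whole Bonferroni correction, when $\theta$ is a small enough constant depending on $k$ and $\eps$. In the other direction, $k=\log_2(1/\theta)+7\log_2\log m+O(1)$ recovers the benchmark's adjusted $p$-values to any fixed additive accuracy, whatever the sample size. The necessary and sufficient order is $\Theta(\log\log m)$ when $\theta=(\log m)^{-a}$ with $0<a<1/2$. For fixed $\theta$ we place it between multiples of $\sqrt{\log\log m}$ and $\log\log m$.
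\end{abstract}

\section{Introduction}

The safety analysis of a clinical trial compares two groups of patients on many types of adverse events (AEs). The counts are often small, so exact tests are used, and the chance of flagging at least one AE type wrongly, the familywise error rate (FWER), is to be kept below a level $\alpha$. The null distributions of exact tests are known, and a multiple testing procedure can use as much of this knowledge as its designer chooses.

Existing procedures can be ranked by how much they use. Tarone \cite{tarone} and Hommel and Krummenauer \cite{hk} use the smallest attainable $p$-values. Zhu and Guo \cite{zg} use the marginal null distributions, and their modified Bonferroni and Holm procedures dominate those of Tarone type. He and Heyse \cite{hh} add the exact pairwise permutation distributions. For other uses of pairs, see Hunter \cite{hunter}, Seneta and Chen \cite{sc}, and Sarkar et al.\ \cite{sfg}. At the top stands the minimum $p$-value procedure of Westfall and Young \cite{wy} and Westfall and Wolfinger \cite{ww}, which uses the full joint distribution. For optimality results at that level, see Meinshausen et al.\ \cite{mmb} and Ristl et al.\ \cite{ristl}.

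Zhu and Guo \cite[Remark 3.1]{zg} contrast their marginal approach with the pairwise one. This raises the question of how far their procedures can be improved by passing to pairs, triples, and in general to $k$-dimensional null distributions. The closest results concern inclusion--exclusion. For $m$ arbitrary events, Linial and Nisan \cite{ln} showed that intersections of up to $k=O(\sqrt m)$ events determine the probability of the union only up to a factor $\Theta(m/k^2)$. The rejection events of exact tests in a trial with a given allocation ratio are far from arbitrary, so their lower bound does not apply. Kahn et al.\ \cite{kls} showed that for a formula in disjunctive normal form with $N$ variables, intersections of about $\log_2N$ terms determine the union exactly. In our setting $N$ is the number of patients, which may be arbitrarily large.

In this paper we study the question for one-sided binomial exact tests, with patients independently assigned to the study group with probability $\theta\le1/2$. We prove the following. (i) With marginal distributions alone, the first critical constant of Zhu and Guo can be improved by no more than replacing $\alpha$ with $-\log(1-\alpha)$. (ii) For every fixed $k$ and $\theta$, the best first critical constant based on $k$-dimensional distributions is, in the worst case, smaller by a power of $m$ than that of the minimum $p$-value procedure. If $\theta$ is a small enough constant, the former can be below $m^{-1+\eps}$ while the latter procedure rejects every $p$-value up to $m^{-\eps}$. (iii) The loss in level vanishes once $\theta2^k$ is large compared with $\log^7m$. Thus, for a fixed allocation ratio, no fixed $k$ is enough, but the order $\sqrt m$ needed for arbitrary events drops to at most a multiple of $\log\log m$. We prove a matching lower bound for slowly decreasing $\theta$. For fixed $\theta$ our lower bound is a multiple of $\sqrt{\log\log m}$, and we do not close that gap.

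Section 2 gives the model and the existing procedures. Section 3 states the results, Section 4 illustrates them on two small examples, and Section 5 concludes. The proofs are in the appendix.

\section{Preliminary}

There are $m$ AE types and finitely many patients. Let $A_i$ be the set of patients, in both groups together, who experience type $i$, and let $c_i=|A_i|$. We call $\cA=(A_1,\dots,A_m)$ the \emph{pattern}. The \emph{profile} of a patient is the vector in $\{0,1\}^m$ that records which types the patient experiences. Let $Z_j=1$ if patient $j$ is in the study group and $Z_j=0$ otherwise. The hypothesis $H_i$ of no treatment effect on type $i$ is tested by the one-sided binomial exact test,
\[
X_i=\sum_{j\in A_i}Z_j,\qquad P_i=Q_{c_i}(X_i),\qquad Q_c(x)=\Pr\{Bin(c,\theta)\ge x\}.
\]
Throughout, $0<\theta\le1/2$, $\log$ is the natural logarithm, and $I_0$ is the index set of the true hypotheses.

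\begin{assumption}\label{rand}
Given $(A_i)_{i\in I_0}$, the $Z_j$ are independent Bernoulli$(\theta)$ variables.
\end{assumption}

This holds under simple randomization if treatment changes no patient's outcome for the types in $I_0$. It is the analogue of the exchangeability assumption for permutation procedures (Ristl et al.\ \cite{ristl}). For a fixed pattern and independent Bernoulli$(\theta)$ assignments, put
\[
F_i(t)=\Pr(P_i\le t),\qquad G_{\cA,I}(t)=\Pr\Big(\min_{i\in I}P_i\le t\Big),
\]
and write $G_\cA$ when $I=\{1,\dots,m\}$. Let $P_{(1)}\le\dots\le P_{(m)}$ be the ordered $p$-values and let $I_l=\{(l),\dots,(m)\}$. Each procedure below rejects the hypotheses whose adjusted $p$-values are at most $\alpha$.

\begin{procedure}[Modified Holm, Zhu and Guo \cite{zg}]\label{mholm}
The adjusted $p$-value of $H_{(i)}$ is $\max_{l\le i}\min\{1,\sum_{j\in I_l}F_j(P_{(l)})\}$.
\end{procedure}

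\begin{procedure}[Minimum $p$-value \cite{ww,wy}]\label{minp}
The adjusted $p$-value of $H_{(i)}$ is $\tilde P_{(i)}=\max_{l\le i}G_{\cA,I_l}(P_{(l)})$.
\end{procedure}

We now make precise what it means to use only $k$-dimensional distributions. The \emph{$k$-way tables} of $\cA$ are the numbers $|\bigcap_{i\in S}A_i|$ for $1\le|S|\le k$. By inclusion--exclusion, they determine the joint null distribution of any $k$ of the $p$-values. Two patterns with the same $k$-way tables are \emph{$k$-equivalent}. Patients without AEs play no role, so two patterns may always be given the same sample size.

\begin{definition}
A procedure has \emph{order $k$} if its decisions are a function of the $p$-values and the $k$-way tables. It is \emph{valid} if, for every pattern, its FWER is at most $\alpha$ when all hypotheses are true. A number $t$ is a \emph{threshold} of the procedure at $\cA$ if, given the tables of $\cA$, it rejects at least one hypothesis for every vector of $p$-values with minimum at most $t$.
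\end{definition}

The procedures of Tarone and of Zhu and Guo have order 1, and procedures based on pairwise null distributions have order 2. If the first critical constant $\alpha_1$ of a single-step, step-down or step-up procedure is computed from the tables, then it is a threshold. A single-step or step-down procedure rejects nothing when $P_{(1)}>\alpha_1$. Validity asks only for weak FWER control, so our lower bounds apply in particular to procedures with strong control.

\section{Limits of Procedures of a Given Order}

\subsection{A procedure of order $k$ with the largest thresholds}

Let $G^{(k)}_{\cA,I}(t)$ be the maximum of $G_{\cB,I}(t)$ over all patterns $\cB$ that are $k$-equivalent to $\cA$. Up to relabeling and patients without AEs, there are finitely many such patterns.

\begin{procedure}\label{ordk}
The adjusted $p$-value of $H_{(i)}$ is $\tilde P^{(k)}_{(i)}=\max_{l\le i}G^{(k)}_{\cA,I_l}(P_{(l)})$.
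\end{procedure}

\begin{proposition}\label{best}
Procedure \ref{ordk} has order $k$ and strongly controls the FWER under Assumption \ref{rand}. Every threshold $t$ at $\cA$ of a valid procedure of order $k$ satisfies $G^{(k)}_\cA(t)\le\alpha$, and every $t$ satisfying this inequality is a threshold of Procedure \ref{ordk}.
\end{proposition}

For $k=1$ this is a step-down form of the discrete \v Sid\'ak procedure; see D\"ohler \cite{dohler}.

\begin{proposition}\label{one}
We have $G^{(1)}_{\cA,I}(t)=1-\prod_{i\in I}(1-F_i(t))$. For $\alpha<1-1/e$, Procedure \ref{ordk} with $k=1$ rejects every hypothesis that Procedure \ref{mholm} rejects at level $\alpha$, and only hypotheses that Procedure \ref{mholm} rejects at level $-\log(1-\alpha)$.
\end{proposition}

For $\alpha=0.05$ the latter level is $0.0513$. Any larger gain in threshold over Zhu and Guo must therefore come from a higher order.

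\subsection{Lower bounds}

Suppose that $\cA$ and $\cB$ are $k$-equivalent and that
\begin{equation}\label{sep}
G_\cB(t)\ge1-\eps,\qquad G_\cA(t')\le\eps,
\end{equation}
where $\eps<\min(\alpha,1-\alpha)$. By Proposition \ref{best}, all thresholds at $\cA$ of all valid procedures of order $k$ are below $t$. Yet at $\cA$, Procedure \ref{minp} rejects every hypothesis with $p$-value at most $t'$. So if the smallest $p$-value lies in $[t,t']$, Procedure \ref{minp} rejects its hypothesis, while the single-step and step-down procedures of order $k$ described above reject nothing. The next three theorems make $t'/t$ large.

\begin{theorem}\label{full}
For every $\eps\in(0,1/2)$ there is a constant $C$ with the following property. If $k\ge2$, $\theta\le k^{-Ck}$ and $m\ge k^C$, then there are $k$-equivalent patterns with $m$ types that satisfy \eqref{sep} with $t=m^{-1+\eps}$ and $t'=m^{-\eps}$.
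\end{theorem}

The Bonferroni constant $\alpha/m$ is always available, so the exponents in Theorem \ref{full} are the extreme ones, up to $\eps$. The allocation probability need not depend on $m$, but it must be small. The next theorem covers every $\theta$, including equal allocation.

\begin{theorem}\label{every}
Let $k\ge1$ and $\eps\in(0,1/2)$, and put
\[
\delta=\theta\max\big\{2^{-(k+1)^2},\,(1-\theta)^{2^k}\big\},\qquad \gamma=\frac{\delta^2}{400\cdot16^k}.
\]
If $\gamma\log m\ge\eps^{-2}$, then there are $k$-equivalent patterns with $m$ types and a number $t>0$ that satisfy \eqref{sep} with $t'=m^\gamma t$.
\end{theorem}

For pairs, a special construction gives a much larger exponent. It also gives a conclusion about procedures that are not defined by critical constants.

\begin{theorem}\label{pairs}
Let $\theta=1/2$ and $0<\eps<\min(\alpha,1-\alpha)$. For all large $m$ there are $2$-equivalent patterns $\cA,\cB$ with $m$ types and a number $t>0$ that satisfy \eqref{sep} with $t'=m^{0.188}\,t$. Moreover, for every valid procedure of order $2$ there is an assignment of the patients of $\cA$ for which $P_{(1)}\le t$ and the procedure rejects nothing.
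\end{theorem}

\begin{remark}\rm
The separations \eqref{sep} carry over to one-sided Fisher exact tests with fixed group sizes, with arbitrarily small changes in $\eps$, $t$ and $t'$. Add patients without AEs, and let the fraction in the study group tend to $\theta$. The assignments of the finitely many patients with AEs converge in law to independent Bernoulli$(\theta)$ variables, and the hypergeometric $p$-values converge to the binomial ones.
\end{remark}

\subsection{The order that suffices}

\begin{theorem}\label{upper}
There is an absolute constant $C_0$ such that, for all $m\ge3$ and $k\ge1$, all $k$-equivalent patterns $\cA,\cB$ with $m$ types, and all $I$ and $t$,
\[
|G_{\cA,I}(t)-G_{\cB,I}(t)|\le\Delta:=C_0\left(\frac{\log^7m}{\theta\,2^k}\right)^{1/8}.
\]
Consequently $\tilde P_{(i)}\le\tilde P^{(k)}_{(i)}\le\tilde P_{(i)}+\Delta$ for every $i$ and every data set.
\end{theorem}

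There is no condition on the sample size or on the counts $c_i$, so the test statistics need not be approximately normal. The proof shows that the $k$-way tables determine the whole profile of every patient who has a rare AE type. A normal approximation is needed only for the remaining patients. The first step also gives a criterion for exactness.

\begin{proposition}\label{exact}
If at most $k$ types have $c_i\ge2^{k-1}$, then the $k$-way tables determine the multiset of nonzero profiles. In this case Procedures \ref{ordk} and \ref{minp} coincide.
\end{proposition}

Fix $\eta\in(0,1)$. Let $k^*(m,\theta)$ be the least $k$ such that $G^{(k)}_\cA(t)\le G_\cA(t)+\eta$ for all $t$ and all patterns with $m$ types.

\begin{corollary}\label{order}
As $m\to\infty$, the following hold, with constants that depend only on $\eta$ and $a$.
\begin{itemize}
\item[(i)] For every $\theta$, $k^*\le\log_2(1/\theta)+7\log_2\log m+O(1)$.
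\item[(ii)] For fixed $\theta$, $k^*\ge0.7\sqrt{\log_2\log m}$ for all large $m$.
\item[(iii)] For $\theta=(\log m)^{-a}$ with fixed $a\in(0,1/2)$, $k^*=\Theta(\log\log m)$.
\item[(iv)] For $1/m\le\theta\le1/\log m$, $k^*$ lies between positive multiples of $\log(1/\theta)/\log\log(1/\theta)$ and $\log(1/\theta)$.
\end{itemize}
\end{corollary}

\section{Two clinical safety examples}

The first example is artificial and shows that the loss can change a decision when $m=9$. A \emph{star} consists of the three pairs of patients $\{0,1\},\{0,2\},\{0,3\}$, and a \emph{triangle} consists of $\{2,3\},\{1,3\},\{1,2\}$. In both, any two pairs share exactly one patient. This is the exceptional case in Whitney's theorem on line graphs \cite{whitney}. With $\theta=1/2$, some pair lies entirely in the study group with probability $7/16$ for the star and $1/2$ for the triangle.

Take two disjoint stars and two further patients. Each of the nine types in $\cA$ is experienced by those two patients and by one pair from each star. Define $\cB$ in the same way with triangles. The patterns are $2$-equivalent. Suppose that $\cA$ is observed and that all six patients with some type are in the study group, so that $P_{(1)}=1/64$. Table \ref{tab} gives the adjusted $p$-values. At $\alpha=0.05$, Procedure \ref{minp} flags this type. No valid procedure of order 2 has threshold $1/64$, since $G_\cB(1/64)=1/16$.

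\begin{table}[ht]
\centering
\caption{Adjusted $p$-values for $P_{(1)}=1/64$ in the example with nine AE types.}\label{tab}
\medskip
\begin{tabular}{l|l}\hline
Procedure & Adjusted $p$-value\\ \hline
Modified Holm (Procedure \ref{mholm}) & $9/64\approx0.1406$\\
Procedure \ref{ordk}, $k=1$ & $1-(63/64)^9\approx0.1321$\\
Procedure \ref{ordk}, $k=2$ & at least $(1/4)(1/2)^2=0.0625$\\
Minimum $p$-value (Procedure \ref{minp}) & $(1/4)(7/16)^2\approx0.0479$\\ \hline
\end{tabular}
\end{table}

The second example is the skin body system data analyzed by Zhu and Guo \cite[Section 5]{zg}. The nine totals are $16,9,4,8,2,6,2,3,3$, and only three of them are at least $8$. By Proposition \ref{exact}, the $4$-way tables would determine all the profiles, whatever the patient-level records are. Order 4 therefore gives the full joint null distribution for these data, including that of the Fisher exact tests used there.

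\section{Conclusions}

For one-sided binomial exact tests under simple randomization, the first critical constant of Zhu and Guo is nearly the best that marginal distributions allow. Passing to pairs, or to any fixed order, still leaves a worst-case loss of a power of $m$. For a fixed allocation ratio, an order proportional to $\log\log m$ makes the loss in level negligible.

These are worst-case results about information. In the asymptotic examples, for fixed $k$ and $\theta$, the number of types is exponential in the number of patients with AEs, and we make no claim about typical safety data. We also make no claim that Procedure \ref{ordk} can be computed efficiently. Two problems remain open: to close the gap between parts (i) and (ii) of Corollary \ref{order}, and to extend Theorem \ref{upper} to fixed group sizes.

\section{Appendix}

\subsection{Proof of Proposition \ref{best}.}
\begin{proof}
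The function $G^{(k)}_{\cA,I}$ depends on $\cA$ only through its $k$-way tables. Suppose that a true hypothesis is rejected, and let $l$ be the first rank occupied by a true hypothesis. Then $I_0\subseteq I_l$, so
\[
G_{\cA,I_0}\Big(\min_{i\in I_0}P_i\Big)\le G_{\cA,I_l}(P_{(l)})\le G^{(k)}_{\cA,I_l}(P_{(l)})\le\alpha.
\]
By Assumption \ref{rand}, $G_{\cA,I_0}$ is the conditional distribution function of $\min_{i\in I_0}P_i$ given $(A_i)_{i\in I_0}$. Hence this event has probability at most $\alpha$.

A threshold $t$ at $\cA$ of a procedure of order $k$ is also a threshold at every $k$-equivalent $\cB$. Validity at $\cB$ gives $G_\cB(t)\le\alpha$. Conversely, if $G^{(k)}_\cA(t)\le\alpha$ and $P_{(1)}\le t$, then $\tilde P^{(k)}_{(1)}\le\alpha$.
\end{proof}

\subsection{Proof of Proposition \ref{one}.}
\begin{proof}
The events $\{P_i>t\}$ are decreasing in the independent variables $Z_j$. By Harris's inequality \cite{harris}, the probability of an intersection of such events is at least the product of their probabilities. Equality holds for disjoint sets of sizes $c_i$, which form a pattern $1$-equivalent to $\cA$. This proves the formula. The comparison follows from $1-e^{-s}\le1-\prod_{i\in I}(1-F_i(t))\le\min(1,s)$, where $s=\sum_{i\in I}F_i(t)$.
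\end{proof}

\subsection{A construction common to Theorems \ref{full}--\ref{pairs}.}

Start from two $k$-equivalent patterns with $q$ types, called the $\cA$-block and the $\cB$-block. Take $n$ disjoint copies of a block. A map $\sigma:\{1,\dots,n\}\to\{0,1,\dots,q\}$ defines a new type. In copy $u$, it is experienced by the patients with block type $\sigma(u)$, and by nobody if $\sigma(u)=0$.

Any family of such maps thus yields two patterns $\cA$ and $\cB$. They are $k$-equivalent, because the size of an intersection is a sum over the copies. If the family has fewer than $m$ members, we repeat one of them. In each application all types have the same count $c$. Writing $Q=Q_c$, we then have
\[
G_\cA(Q(x))=\Pr\nolimits_\cA\Big(\max_\sigma X_\sigma\ge x\Big),\qquad x=0,\dots,c,
\]
and the same for $\cB$.

\subsection{Proof of Theorem \ref{full}.}

The blocks come from polynomial interpolation, in the spirit of Linial and Nisan \cite{ln}. The use of squares as nodes follows \v Spalek \cite{spalek}, and the $k$-wise independent arrays are those of Joffe \cite{joffe}.

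\begin{proof}
Let $q$ be a prime with $k^B\le q\le2k^B$, and put $L=32k^2\log q$. Since $k^2\le q^{2/B}$ and $q\ge2^B$, we can choose the integer $B\ge3$, depending only on $\eps$, so that
\begin{equation}\label{qlarge}
2eL\le q^{\eps/4},\qquad 8L\le\eps^2q.
\end{equation}
Put $C=4(B+1)/\eps$. The hypotheses give $q\le m^{\eps/4}$ and $\theta\le(2q)^{-2k}$.

\medskip\noindent\textbf{Step 1. The blocks.}
Identify the field $\mathbb F_q$ with $\{0,\dots,q-1\}$. For an integer $1\le a\le q$, let $R_a$ be the following pattern with $q$ types. Its patients are the $q^k$ polynomials $f$ over $\mathbb F_q$ of degree less than $k$, and $f$ has type $i\in\mathbb F_q$ if $f(i)<a$. The values of a uniformly chosen $f$ at $s\le k$ distinct points are independent and uniform. So any $s$ types are shared by exactly $q^{k-s}a^s$ patients. By the second Bonferroni inequality, the fraction of patients in $R_1$ who have some type is at least $1-\binom q2q^{-2}\ge1/2$.

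Let $h=\lfloor q/k^2\rfloor$ and $a_j=j^2h$ for $j=1,\dots,k$. Lagrange interpolation at $0,a_1,\dots,a_k$ gives
\begin{equation}\label{lagr}
1=\sum_{j=1}^k\lambda_ja_j^s\quad(1\le s\le k),\qquad \lambda_j=\frac1{a_j}\prod_{i\ne j}\frac{a_i-1}{a_i-a_j},
\end{equation}
where $i$ runs over $1,\dots,k$. Since $\prod_{i\ne j}|i^2-j^2|=(k-j)!\,(k+j)!/(2j^2)$,
\[
|\lambda_j|=\frac{2\prod_{i\ne j}(a_i-1)}{h^k(k-j)!\,(k+j)!}\le\frac{2}{j^2h}\cdot\frac{(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{j^2h}.
\]
Thus $\sum_j|\lambda_j|\le4/h\le8k^2/q$, and $D_0\lambda_j$ is an integer for $D_0=h^k(2k)!$. Also $D_0q^k\le(2q)^{2k}\le1/\theta$. Hence there is a multiple $D$ of $D_0$ such that $M=Dq^k$ satisfies
\[
2\log q\le\theta M\le4\log q.
\]

The $\cA$-block is the disjoint union of $D\lambda_j$ copies of $R_{a_j}$ for each $j$ with $\lambda_j>0$. The $\cB$-block is the disjoint union of $D$ copies of $R_1$ and $D|\lambda_j|$ copies of $R_{a_j}$ for each $j$ with $\lambda_j<0$. Both have $q$ types, and they are $k$-equivalent by \eqref{lagr}. The $\cA$-block has at most $8k^2M/q\le L/(\theta q)$ patients. All block types have the same count $w$, and $M/q\le w\le L/(\theta q)$.

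\medskip\noindent\textbf{Step 2. The patterns.}
Let $n=\lfloor\log m/\log q\rfloor$, so that $m^{1-\eps/4}\le q^n\le m$. Use all $q^n$ maps that select one block type in every copy. Then $c=nw$, and $\mu=c\theta$ satisfies $n/q\le\mu\le nL/q$.

Call a copy of the $\cB$-block empty if none of its patients with an AE is in the study group. This has probability at most $e^{-\theta M/2}\le1/q$. By Markov's inequality, with probability at least $1-4/(\eps q)\ge1-\eps$, at most $\eps n/4$ copies are empty. Then some $X_\sigma$ is at least $x=\lceil(1-\eps/4)n\rceil$. By \eqref{qlarge},
\[
Q(x)\le\binom cx\theta^x\le\Big(\frac{e\mu}x\Big)^x\le\Big(\frac{2eL}q\Big)^x\le m^{-(1-\eps/4)^3}\le m^{-1+\eps}.
\]
Hence $G_\cB(m^{-1+\eps})\ge1-\eps$.

In $\cA$, the number of patients in the study group has mean at most $nL/q$. So with probability at least $1-4L/(\eps q)\ge1-\eps$, every $X_\sigma$ is at most $y=\lfloor\eps n/4\rfloor$. If $y=0$, then $Q(y)=1$. Otherwise, using $1-\theta\ge e^{-2\theta}$, $\mu/y\ge1/q$ and $2\mu\le\eps^2n/4$,
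\[
Q(y)\ge\binom cy\theta^y(1-\theta)^c\ge\Big(\frac\mu y\Big)^ye^{-2\mu}\ge q^{-\eps n/2}>m^{-\eps}.
\]
Hence $G_\cA(m^{-\eps})\le\eps$.
\end{proof}

\subsection{Proof of Theorem \ref{every}.}
\begin{proof}
\textbf{Step 1. The blocks.}
Let $q=k+1$ and $w=2^{k-1}$. We use the standard parity pair. The even block has one patient for each profile in $\{0,1\}^q$ of even weight, and the odd block has one for each profile of odd weight. In both, any $s\le k$ types are shared by $2^{k-s}$ patients, so the blocks are $k$-equivalent. Let $Y^e,Y^o\in\{0,\dots,w\}^q$ be their vectors of study group counts. We claim that
\begin{equation}\label{cdf}
|\Pr(Y^e\le b)-\Pr(Y^o\le b)|\ge\delta\quad\text{for some }b\in\{0,\dots,w\}^q,
\end{equation}
where inequalities between vectors are coordinatewise.

At $b=0$ the difference is $\theta(1-\theta)^{2^k-1}$, which covers the second term in the definition of $\delta$. For the first term, note that the coordinate sum of $Y^e$ is always even. That of $Y^o$ is odd with probability $\{1-(1-2\theta)^{2^k}\}/2\ge\theta$. There are at most $2^{kq}$ possible vectors, so the two mass functions differ by at least $\theta2^{-kq}$ at some point. A point mass is a signed sum of at most $2^q$ values of the distribution function on $\{0,\dots,w\}^q$. One of these values therefore differs by at least $\theta2^{-(k+1)^2}$, which proves \eqref{cdf}.

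Set $y_0=b_0=0$ and $\phi_b(y)=\max_{0\le l\le q}(y_l-b_l)$. Let $b+\mathbf 1$ be obtained by adding one to $b_1,\dots,b_q$. For integer $y$, the difference $\phi_b(y)-\phi_{b+\mathbf 1}(y)$ is the indicator that $y\le b$ fails. So after replacing $b$ by $b+\mathbf 1$ if necessary, $\phi=\phi_b$ satisfies
\[
|E\phi(Y^e)-E\phi(Y^o)|\ge\delta/2,\qquad 0\le\phi\le w,\qquad 0\le b_l\le w+1.
\]
Let the $\cA$-block be the one with the smaller mean, and call that mean $a$. The other is the $\cB$-block.

\medskip\noindent\textbf{Step 2. The patterns.}
Let $n=\lfloor\log m/\log(k+2)\rfloor$. The hypothesis and the inequality $(k+2)\log(k+2)\le4^k$ give
\begin{equation}\label{nlarge}
n\ge\frac{\log m}{2\log(k+2)}\ge\frac{200\cdot4^k(k+2)}{\delta^2\eps^2}.
\end{equation}
Let $J(y)$ be the least index attaining the maximum in $\phi(y)$, and let $\rho_l$ be the probability that $J=l$ in the $\cB$-block. Choose nonnegative integers $n_0,\dots,n_q$ with sum $n$ and $|n_l-n\rho_l|\le1$. Use all maps $\sigma$ that take each value $l$ exactly $n_l$ times. There are at most $(k+2)^n\le m$ of them, and $c=(n-n_0)w\le nw$.

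Let $Y_u$ be the count vector of copy $u$. Put $T=\sum_u\phi(Y_u)$ and $b^*=\sum_ln_lb_l$. For every $\sigma$ in the family,
\[
X_\sigma=b^*+\sum_{u=1}^n\big(Y_{u,\sigma(u)}-b_{\sigma(u)}\big)\le b^*+T.
\]
For a bound in the other direction, let $N_l$ be the number of copies with $J(Y_u)=l$. The map $u\mapsto J(Y_u)$ can be brought into the family by changing $V=\frac12\sum_l|N_l-n_l|$ of its values. Each change lowers the corresponding summand by at most $2w+1\le3w$. Therefore
\[
\max_\sigma X_\sigma\ge b^*+T-3wV.
\]
In both patterns $E|T-ET|\le w\sqrt n/2$. In $\cB$, we have $EV\le\frac12\sum_l(\sqrt{n\rho_l}+1)\le\sqrt{n(k+2)}$. Put
\[
x_\cA=\lceil b^*+na+n\delta/8\rceil,\qquad x_\cB=\lceil b^*+na+3n\delta/8\rceil.
\]
Markov's inequality and \eqref{nlarge} give
\begin{equation}\label{maxes}
\begin{aligned}
\Pr\nolimits_\cA\Big(\max_\sigma X_\sigma\ge x_\cA\Big)&\le\frac{4w}{\delta\sqrt n}\le\eps,\\
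\Pr\nolimits_\cB\Big(\max_\sigma X_\sigma<x_\cB\Big)&\le\frac{28w\sqrt{k+2}}{\delta\sqrt n}\le\eps.
\end{aligned}
\end{equation}
In particular $x_\cB\le c$. So \eqref{sep} holds with $t=Q(x_\cB)>0$ and any $t'\le Q(x_\cA)$.

\medskip\noindent\textbf{Step 3. The ratio of the $p$-values.}
Let $x_0=\lfloor c\theta\rfloor$. A binomial median lies between the floor and the ceiling of the mean (Kaas and Buhrman \cite{kb}), so $Q(x_0)\ge1/2$. By \eqref{maxes}, $Q(x_\cA)\le\eps<1/2$, and hence $x_\cA>x_0$. Let $d=x_\cB-x_\cA$. Since $n\delta\ge40$, we have $d-1\ge n\delta/4-2\ge n\delta/5$.

The binomial mass function is log-concave, and hence so is its tail $Q$. Together with Hoeffding's inequality, this yields
\[
\frac{Q(x_\cB)}{Q(x_\cA)}\le\frac{Q(x_0+d)}{Q(x_0)}\le2\exp\Big\{-\frac{2(d-1)^2}c\Big\}\le2\exp\Big\{-\frac{4n\delta^2}{25\cdot2^k}\Big\}\le2m^{-2\gamma}\le m^{-\gamma}.
\]
The last two steps use the first inequality in \eqref{nlarge} and $\gamma\log m\ge4$.
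\end{proof}

\subsection{Proof of Theorem \ref{pairs}.}
\begin{proof}
Let the $\cA$-block be the star and the $\cB$-block the triangle of Section 4. Put $r=\lfloor n/2-n^{2/3}\rfloor$ and use all maps with exactly $r$ nonzero values. Then $c=2r$, and the number of maps is $\binom nr3^r=(2\sqrt3)^{n+o(n)}$. Take the largest $n$ for which this number is at most $m$, so that $m=(2\sqrt3)^{n+o(n)}$.

Let $K$ be the number of copies in which some pair lies entirely in the study group. In $\cB$, $K\sim Bin(n,1/2)$, and $K\ge r$ implies $\max_\sigma X_\sigma=2r$. With $t=Q(2r)=4^{-r}$, Chebyshev's inequality gives $G_\cB(t)\to1$.

In $\cA$, $K\sim Bin(n,7/16)$ and $\max_\sigma X_\sigma\le r+K$. Let $d=\lfloor n/16-2n^{2/3}\rfloor$. Then $r-d\ge7n/16+n^{2/3}-1$, so
\[
G_\cA(Q(2r-d))\le\Pr(K\ge r-d)\to0.
\]
With $H$ the binary entropy function, $Q(2r-d)/t\ge\binom{2r}d=2^{nH(1/16)+o(n)}$. Since $H(1/16)/\log_2(2\sqrt3)=0.1881\ldots$, the first assertion follows.

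Now take a valid procedure of order 2. Since $G_\cB(t)>\alpha$, some assignment in $\cB$ has $P_{(1)}\le t$ and leads to no rejection. Up to order, the count vector of a triangle is $(0,0,0)$, $(0,1,1)$, $(1,1,2)$ or $(2,2,2)$. A star can produce every vector in $\{0,1\}^3\cup\{1,2\}^3$. Working copy by copy, we obtain an assignment in $\cA$ with exactly the same $p$-values. The $2$-way tables are also the same, so the procedure again rejects nothing.
\end{proof}

\subsection{Proofs of Theorem \ref{upper} and Proposition \ref{exact}.}

Let $\cA$ and $\cB$ be $k$-equivalent. For a profile $v\ne0$, let $\nu(v)$ be the number of patients with profile $v$ in $\cA$ minus the number in $\cB$. Equivalence says that
\begin{equation}\label{orth}
\sum_{v\ne0}\nu(v)g(v)=0\quad\text{for every polynomial $g$ of degree at most $k$ with $g(0)=0$}.
\end{equation}
Let $\nu^+$ and $\nu^-$ be the positive and negative parts of $\nu$, and put
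\[
d_i=\sum_v\nu^+(v)v_i=\sum_v\nu^-(v)v_i.
\]
The first lemma uses the familiar halving argument behind exactness results such as that of Kahn et al.\ \cite{kls}.

\begin{lemma}\label{halve}
For every $i$, either $d_i=0$ or $d_i\ge2^{k-1}$.
\end{lemma}

\begin{proof}
Suppose that $0<d_i<2^{k-1}$. The set $R=\{v:\nu(v)\ne0,\ v_i=1\}$ is nonempty and has at most $2d_i<2^k$ elements. While more than one element remains, choose a coordinate that is not constant on the remaining elements, and keep the smaller of the two classes that it defines. After at most $k-1$ steps a single element $v^*$ is left.

Let $g$ be the product of $v_i$ and the factors $v_l$ or $1-v_l$ that describe these choices. It has degree at most $k$ and vanishes at $0$. On the support of $\nu$ it is the indicator of $v^*$. By \eqref{orth}, $\nu(v^*)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exact}]
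Since $d_i\le c_i$, Lemma \ref{halve} shows that all profiles in the support of $\nu$ vanish outside a fixed set of at most $k$ coordinates. Among such profiles, the indicator of any nonzero one is a polynomial allowed in \eqref{orth}. Hence $\nu=0$.
\end{proof}

The second lemma is a version of the Gaussian approximation of Chernozhukov et al.\ \cite{cck13}, and we follow their method. We give the proof because we need a bound that does not involve the number of summands. It uses Nazarov's inequality \cite[Theorem 1]{cck17}: if $T$ is a centered Gaussian vector in $\mathbb R^p$ with unit variances, then for all $y\in\mathbb R^p$ and $h>0$,
\begin{equation}\label{naz}
\Pr(T\le y+h\mathbf 1)-\Pr(T\le y)\le h\big(\sqrt{2\log p}+2\big).
\end{equation}
In the rest of this subsection, $C$ denotes absolute constants.

\begin{lemma}\label{clt}
Let $m\ge3$ and $1\le p\le m$. Let $u_1,\dots,u_N\in\{0,1\}^p$ satisfy $\sum_ju_{ji}\ge d\ge1$ for every $i$. Let $Y=\sum_jZ_ju_j$ with independent Bernoulli$(\theta)$ variables $Z_j$, and let $\Gamma$ be Gaussian with the same mean and covariance. Then
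\[
\sup_y|\Pr(Y\le y)-\Pr(\Gamma\le y)|\le C\Big(\frac{\log^7m}{\theta d}\Big)^{1/8}.
\]
\end{lemma}

\begin{proof}
Put $\tau=\theta(1-\theta)$ and $\omega=\sqrt{\tau d}$. We may assume that $\omega\ge\log^{7/2}m$, since otherwise the bound is trivial. Define vectors $a_j$ by $a_{ji}=u_{ji}/(\tau\sum_lu_{li})^{1/2}$. Then $0\le a_{ji}\le1/\omega$ and $\tau\sum_ja_{ji}^2=1$. It suffices to compare
\[
S=\sum_j(Z_j-\theta)a_j\qquad\text{and}\qquad T=\sqrt\tau\sum_j\xi_ja_j,
\]
where the $\xi_j$ are standard normal, independent of each other and of the $Z_j$.

Let $h=(\omega^{-1}\log^{3/2}m)^{1/4}$ and $\beta=h^{-1}\log m$. Then $1/h\le\beta\le\omega$. Fix a smooth nonincreasing function $\psi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Given $y$, define
\[
M(x)=\beta^{-1}\log\sum_ie^{\beta(x_i-y_i)},\qquad f(x)=\psi(M(x)/h).
\]
Since $0\le M(x)-\max_i(x_i-y_i)\le h$,
\begin{equation}\label{sand}
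1_{\{x\le y\}}\le f(x)\le1_{\{x\le y+2h\mathbf 1\}}.
\end{equation}

Let $\pi_i(x)=\partial M/\partial x_i$, which defines a probability vector, and let $\partial_j$ denote differentiation in the direction $a_j$. For $r\le3$, $\partial_j^rM(x)$ is $\beta^{r-1}$ times the $r$th cumulant of $a_{ji}$ when $i$ is drawn from $\pi(x)$. Hence $|\partial_j^rM(x)|\le C\beta^{r-1}(\sum_i\pi_i(x)a_{ji}^3)^{r/3}$. Also $\pi_i(x+za_j)\le e^{\beta/\omega}\pi_i(x)\le e\,\pi_i(x)$ for $|z|\le1$. The chain rule now gives
\begin{equation}\label{third}
\sup_{|z|\le1}|\partial_j^3f(x+za_j)|\le\frac{C\beta^2}h\sum_i\pi_i(x)a_{ji}^3.
\end{equation}

Let $U_s=\sqrt s\,S+\sqrt{1-s}\,T$. We use Gaussian integration by parts for $\xi_j$, and the identity $E\{(Z_j-\theta)g(Z_j)\}=\tau\int_0^1g'(z)\,dz$ for $Z_j$. For $0<s<1$ they give
\[
\frac d{ds}Ef(U_s)=\frac\tau2\sum_jE\int_0^1\Big\{\partial_j^2f\big(U_s+\sqrt s\,(z-Z_j)a_j\big)-\partial_j^2f(U_s)\Big\}dz.
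\]
By \eqref{third} and $\tau\sum_ja_{ji}^3\le1/\omega$, the right side is at most $C\beta^2/(h\omega)=Ch\sqrt{\log m}$ in absolute value. So $|Ef(S)-Ef(T)|\le Ch\sqrt{\log m}$.

Apply this with \eqref{sand} at $y$ and at $y-2h\mathbf 1$, and then use \eqref{naz}. We obtain
\[
|\Pr(S\le y)-\Pr(T\le y)|\le Ch\sqrt{\log m}=C\big(\omega^{-2}\log^7m\big)^{1/8}.
\]
Finally, $\omega^2\ge\theta d/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
For $k=1$ the bound is trivial if $C_0\ge1$, so let $k\ge2$. Match as many patients of $\cA$ as possible with patients of $\cB$ who have the same profile. The two vectors of test statistics can then be represented as $W+Y^+$ and $W+Y^-$. Here $W$ comes from the matched patients, $Y^\pm$ comes from $\nu^\pm(v)$ patients of each profile $v$, and $W$ is independent of $Y^\pm$.

By \eqref{orth} with $g=v_i$ and $g=v_iv_l$, the vectors $Y^+$ and $Y^-$ have the same mean and covariance. Both vanish in the coordinates with $d_i=0$. If there are no other coordinates, there is nothing to prove. Otherwise Lemma \ref{halve} allows us to apply Lemma \ref{clt} on the other coordinates, with $d=2^{k-1}$ and the same Gaussian vector for $Y^+$ and $Y^-$. For a suitable $C_0$, this gives
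\[
\sup_{y\in\mathbb R^m}|\Pr(Y^+\le y)-\Pr(Y^-\le y)|\le\Delta.
\]
Conditioning on $W$ gives the same bound for $W+Y^+$ and $W+Y^-$. The event $\{\min_{i\in I}P_i>t\}$ has the form $\{X\le y\}$, where $y$ depends only on $I$, $t$, $\theta$ and the counts $c_i$. This proves the first assertion. Maximizing over $\cB$ gives $G_{\cA,I}\le G^{(k)}_{\cA,I}\le G_{\cA,I}+\Delta$, and the second assertion follows.
\end{proof}

\subsection{Proof of Corollary \ref{order}.}
\begin{proof}
Part (i) follows by solving $\Delta\le\eta$ for $k$. It implies the upper bounds in (iii) and (iv).

For the lower bounds, fix $0<\eps<(1-\eta)/2$. If $k$-equivalent patterns satisfy \eqref{sep} with $t'\ge t$, then $G_\cB(t)-G_\cA(t)>\eta$, and so $k^*>k$.

For (ii), take $k=\lfloor0.7\sqrt{\log_2\log m}\rfloor$ in Theorem \ref{every}. Then $\log_2(1/\gamma)\le2k^2+O(k)\le(0.98+o(1))\log_2\log m$, so $\gamma\log m\to\infty$.

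For (iii), take $k=\lfloor\min\{a,(1-2a)/5\}\log_2\log m\rfloor$ in the same theorem. Then $\theta\le2^{-k}$, so $\delta\ge\theta/4$ and $\gamma\log m\ge(\log m)^{(1-2a)/5}/6400\to\infty$.

For (iv), take $k=\lfloor\log(1/\theta)/\{C\log\log(1/\theta)\}\rfloor$, with $C$ from Theorem \ref{full}. For large $m$ we have $k\ge2$, $k^{Ck}\le1/\theta$ and $k^C\le(\log m)^C\le m$, so that theorem applies.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{cck13} Chernozhukov, V., Chetverikov, D., and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. {\em Annals of Statistics}, {\bf 41}, 2786--2819.

\bibitem{cck17} Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

\bibitem{dohler} D\"ohler, S. (2010). Validation of credit default probabilities using multiple-testing procedures. {\em Journal of Risk Model Validation}, doi:10.21314/JRMV.2010.062.

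\bibitem{harris} Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. {\em Proceedings of the Cambridge Philosophical Society}, {\bf 56}, 13--20.

\bibitem{hh} He, L. and Heyse, J.~F. (2019). Improved power of familywise error rate procedures for discrete data under dependency. {\em Biometrical Journal}, {\bf 61}, 101--114.

\bibitem{hk} Hommel, G. and Krummenauer, F. (1998). Improvements and modifications of Tarone's multiple test procedure for discrete data. {\em Biometrics}, {\bf 54}, 673--681.

\bibitem{hunter} Hunter, D. (1976). An upper bound for the probability of a union. {\em Journal of Applied Probability}, {\bf 13}, 597--603.

\bibitem{joffe} Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. {\em Annals of Probability}, {\bf 2}, 161--162.

\bibitem{kb} Kaas, R. and Buhrman, J.~M. (1980). Mean, median and mode in binomial distributions. {\em Statistica Neerlandica}, {\bf 34}, 13--18.

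\bibitem{kls} Kahn, J., Linial, N., and Samorodnitsky, A. (1996). Inclusion-exclusion: exact and approximate. {\em Combinatorica}, {\bf 16}, 465--477.

\bibitem{ln} Linial, N. and Nisan, N. (1990). Approximate inclusion-exclusion. {\em Combinatorica}, {\bf 10}, 349--365.

\bibitem{mmb} Meinshausen, N., Maathuis, M.~H., and B\"uhlmann, P. (2011). Asymptotic optimality of the Westfall--Young permutation procedure for multiple testing under dependence. {\em Annals of Statistics}, {\bf 39}, 3369--3391.

\bibitem{ristl} Ristl, R., Xi, D., Glimm, E., and Posch, M. (2016). Optimal exact tests for multiple binary endpoints. arXiv:1612.07561.

\bibitem{sfg} Sarkar, S.~K., Fu, Y., and Guo, W. (2016). Improving Holm's procedure using pairwise dependencies. {\em Biometrika}, {\bf 103}, 237--243.

\bibitem{sc} Seneta, E. and Chen, J.~T. (2005). Simple stepwise tests of hypotheses and multiple comparisons. {\em International Statistical Review}, {\bf 73}, 21--34.

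\bibitem{spalek} \v Spalek, R. (2008). A dual polynomial for OR. arXiv:0803.4516.

\bibitem{tarone} Tarone, R.~E. (1990). A modified Bonferroni method for discrete data. {\em Biometrics}, {\bf 46}, 515--522.

\bibitem{ww} Westfall, P.~H. and Wolfinger, R.~D. (1997). Multiple tests with discrete distributions. {\em The American Statistician}, {\bf 51}, 3--8.

\bibitem{wy} Westfall, P.~H. and Young, S.~S. (1993). {\em Resampling-Based Multiple Testing}. Wiley.

\bibitem{whitney} Whitney, H. (1932). Congruent graphs and the connectivity of graphs. {\em American Journal of Mathematics}, {\bf 54}, 150--168.

\bibitem{zg} Zhu, Y. and Guo, W. (2017). Familywise error rate controlling procedures for discrete data. arXiv:1711.08147.

\end{thebibliography}

\end{document}
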